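\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb T}
\newcommand{\LL}{\mathcal L}
\newcommand{\BB}{\mathcal B}
\newcommand{\HH}{\mathcal H}
\newcommand{\OO}{\mathcal O}
\newcommand{\p}{\partial}
\allowdisplaybreaks

\title[Exact controllability of KdV-type equations by low modes]{Exact controllability of KdV-type equations between analytic states by finitely many Fourier modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We consider the KdV-type equation of order $2j+1$, $j\ge1$, on the torus, with a force acting on the frequencies $1,\dots,4j$. Starting from any real-analytic state of mean zero, the set of states reached exactly at any prescribed time $T>0$ is the whole space of real-analytic functions of mean zero. There is no smallness assumption. The proof is a linear test along an explicit return trajectory whose complex poles come from infinity, approach the real axis, and leave again. We also show that two modes suffice for small-time approximate controllability in $H^s_0$, for integer $s\ge2$, with no loss of derivatives and with a control that is affine in the data and independent of $j$.
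\end{abstract}
\maketitle

\section{Introduction}
\subsection{Model description}
Let $\T=\mathbb R/2\pi\mathbb Z$, let $j\ge1$ be an integer, and put
\[
d=2j+1,\qquad \LL=(-1)^{j+1}\p_x^{d},\qquad \BB(u)=\tfrac12\p_x(u^2).
\]
Thus $\LL e^{ikx}=-ik^de^{ikx}$. The equation $\p_tu+\LL u+\BB(u)=0$, with real-valued $u$, is the Korteweg--de Vries (KdV) equation for $j=1$ and the Kawahara equation for $j=2$.

\subsection{The control problem}
We study
\begin{equation}\label{eq}
\p_tu+\LL u+\BB(u)=\eta(t,x),\qquad u(0)=u^0,
\end{equation}
where $\eta$ takes values in one of the spaces
\[
\HH_n=\operatorname{span}\{\sin kx,\ \cos kx:\ 1\le k\le n\}.
\]
Approximate controllability with $\HH_1$-valued controls is due to Chen \cite{Che} for $j=1$ and to Ahamed and Mondal \cite{AM} for $j=2$. For these two equations, Mondal \cite{Mon} constructed $\HH_2$-valued controls that are affine in the initial and target states. They steer data in $H_0^{s+2j+1}$ close to the target in $H^s$, in small time and uniformly on bounded sets. Here we determine which targets can be reached \emph{exactly}.

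\subsection{Function spaces}
For a function $f=\sum_{k\ne0}\hat f(k)e^{ikx}$ of mean zero and $s,r\ge0$, set
\[
\|f\|_{s,r}^2=\sum_{k\ne0}|k|^{2s}e^{2r|k|}|\hat f(k)|^2,\qquad \|f\|_s=\|f\|_{s,0},\qquad \|f\|=\|f\|_0 .
\]
The corresponding spaces of real functions are $H_0^{s,r}$, $H^s_0$ and $L^2_0$. The space of real-analytic functions of mean zero is $\OO=\bigcup_{r>0}H_0^{2,r}$. A solution of \eqref{eq} on $[0,T]$ always means a solution in $C([0,T];H^2_0)$.

\subsection{Main results}
\begin{theorem}\label{main}
Let $j\ge1$, $T>0$ and $u^0\in\OO$.
\begin{itemize}
\item[(i)] For every $u^1\in\OO$ there is $\eta\in C_c^\infty((0,T);\HH_{4j})$ such that the solution of \eqref{eq} exists on $[0,T]$ and $u(T)=u^1$.
\item[(ii)] If $u$ solves \eqref{eq} on $[0,T]$ with $\eta\in L^1((0,T);\HH_n)$ for some $n$, then $u(T)\in\OO$.
\end{itemize}
Hence the set reachable from $u^0$ at time $T$ by $\HH_{4j}$-valued controls is exactly $\OO$.
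\end{theorem}

The global step of the proof is the following result.

\begin{theorem}\label{affine}
There are $r_*>0$, functions $\kappa_\tau\in C_c^\infty((0,\tau);\HH_1)$, and bounded linear operators
\[
\mathcal C_\tau:L^2_0\times L^2_0\to L^2((0,\tau);\HH_1),\qquad 0<\tau<1,
\]
with finite-dimensional range contained in $C_c^\infty((0,\tau);\HH_1)$, which have the following property. For each integer $s\ge2$ there is $\lambda\in(0,1)$ such that, for all $j\ge1$, $r\in[0,r_*]$ and $u^0,u^1\in H_0^{s,r}$, the solution of \eqref{eq} with
\[
\eta=\mathcal C_\tau(u^0,u^1)+\kappa_\tau
\]
exists on $[0,\tau]$ for small $\tau$, and $\|u(\tau)-u^1\|_{s,\lambda r}\to0$ as $\tau\to0^+$. This holds uniformly for $u^0,u^1$ in compact subsets of $H_0^{s,r}$.
\end{theorem}

\subsection{Main contributions}
Theorem~\ref{main} passes from the approximate controllability of \cite{Che,AM,Mon} to exact controllability, in any time and for every order of dispersion. The control space depends neither on the size of the states nor on their radius of analyticity. The analyticity assumption is sharp: by (ii) and time reversal, a state in $H^2_0$ that can be brought to rest by such a force must be analytic. We know of no earlier result on exact controllability of the full state of \eqref{eq} by finitely many Fourier modes.

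The exact result uses $8j$ scalar controls, that is, eight for KdV and sixteen for Kawahara. We do not know whether two or four would suffice, and we do not claim that the exact control is affine in the data.

Theorem~\ref{affine} with $r=0$ contains the main theorem of \cite{Mon}, because bounded sets of $H_0^{s+2j+1}$ are relatively compact in $H_0^{\max(s,2)}$. It uses two modes instead of four and loses no derivatives. Moreover the whole control, and not only its linear part, is independent of $j$.

\subsection{Literature on dispersive equations}
With forces localized in space, and therefore infinite-dimensional, exact controllability on $\T$ is known for KdV \cite{RZ,LRZ}, for Kawahara \cite{ZZ} and for higher orders \cite{CKV}. On an interval, boundary controls that are Gevrey in time give exact controllability in spaces of analytic functions, for a linear KdV equation \cite{MRRR} and locally for a class of nonlinear equations \cite{LRR}. Zhao \cite{Zha} recently proved approximate controllability of the Benjamin--Ono equation by $\HH_1$-valued forces. For Schr\"odinger equations on $\T$, Nersesyan \cite{Ner26} obtained global exact controllability with five bilinear controls, two of whose potentials have finite regularity and infinitely many Fourier modes.

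\subsection{Methodology and related literature}
\subsubsection{Finite-dimensional forces and the return method}
Control by low modes was introduced by Agrachev and Sarychev \cite{AS}. It yields approximate controllability and exact controllability of finite-dimensional projections. In spaces of finite regularity, exact controllability fails for the Euler equations \cite{Shi}. Our proof of Theorem~\ref{affine} follows the linear test of Nersesyan \cite{Ner21} and Mondal \cite{Mon}, which rests on Coron's return method \cite{Cor}; see also \cite{Cha}. We replace observable families by an explicit M\"obius flow, and we remove the second frequency by a fast oscillation as in \cite{AS}.

\subsubsection{Our approach}
Theorem~\ref{affine} reduces Theorem~\ref{main}(i) to steering to rest a state that is small in a strip of fixed width $r$. Its $k$-th Fourier coefficient may be of order $e^{-r|k|}$. So we need a return trajectory along which the low modes act on the $k$-th mode with strength much larger than $e^{-r|k|}$.

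We construct rational solutions, driven by $\HH_{4j}$-valued forces, whose poles can be moved at will along the imaginary axis. This is a forced version of the pole dynamics of Airault, McKean and Moser \cite{AMM}, and it does not use integrability. When the poles rest at $\pm i\sigma$, we show that the strength is at least $c|k|^{-d}e^{-2\sigma|k|}$, and we take $\sigma\ll r$. This bound plays the part of the hypothesis on the control potential in \cite{BL,Ner26}.

The state is then brought onto the trajectory by the moment method \cite{FR} and an iteration in time of Lebeau--Robbiano type \cite{LR}. There is no dissipation. Its place is taken by Gevrey regularity in time, whose radius is preserved along the trajectory however close the poles come. As in Nash--Moser schemes, a high norm is allowed to grow while a low norm stays small.

\subsection{Structure of the paper}
Section~\ref{s2} contains the a priori estimates. Sections~\ref{s3} and~\ref{s4} prove Theorem~\ref{affine}. Section~\ref{s5} constructs the trajectory with poles and controls its linearization. Section~\ref{s6} proves Theorem~\ref{main}.

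\section{Existence and properties}\label{s2}
We use the classical local theory given by the energy method \cite{Kat,Sau}.

\begin{proposition}\label{lwp}
Let $s\ge2$, $u^0\in H^s_0$ and $\eta\in L^1((0,T);H^s_0)$. Then \eqref{eq} has a unique maximal solution. It is continuous with values in $H^s_0$, and it can be continued as long as $\|u\|_2$ stays bounded. It is smooth if $u^0$ and $\eta$ are smooth.
\end{proposition}

\subsection{Analyticity in space}
The next estimate is of a familiar type \cite{KM,LO}.

\begin{proposition}\label{energy}
For each integer $s\ge2$ there is $C_s>0$ with the following property. Let $\tau,r_0\in[0,1]$, $K>0$ and $r(t)=r_0e^{-C_sKt}$. Let $z\in C([0,t_1];H_0^s)$ solve
\[
\p_tz+\tau\LL z+\tau\BB(z)+\p_x(fz)=F,
\]
where $f,F$ are real, of mean zero and smooth in $x$. Assume that
\begin{equation}\label{K}
\|f\|_{s+3,r(t)}+\tau\sum_k|k|e^{r(t)|k|}|\hat z(k)|\le K\quad\text{on }[0,t_1].
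\end{equation}
Then
\[
\|z(t_1)\|_{s,r(t_1)}\le e^{C_sKt_1}\Big(\|z(0)\|_{s,r_0}+\int_0^{t_1}\|F\|_{s,r_0}\,dt\Big).
\]
The same holds, uniformly in $M$, if $e^{r|k|}$ is replaced everywhere by $e^{r\min(|k|,M)}$.
\end{proposition}

Continuity arguments based on this proposition are always run with finite $M$, where the norms are finite and continuous in time. We then let $M\to\infty$.

\begin{proof}
Put $\langle k\rangle=\min(|k|,M)$ and
\[
m(k)=|k|^se^{r\langle k\rangle},\qquad \tilde m(k)=(1+r\langle k\rangle)^{1/2}m(k),\qquad h(k)=k\,m(k)^2.
\]
As a function on $\mathbb R$, $h$ is odd and $0\le h'\le C\tilde m^2$. We differentiate $\frac12\sum m^2|\hat z|^2$, with the usual regularization if $z$ is not smooth. The operator $\LL$ contributes nothing. After symmetrization, the contributions of $\p_x(fz)$ and $\BB(z)$ are bounded by constant multiples of
\[
\sum_{|l|\le|k|}|h(k)-h(l)|\,|\hat f(k-l)\hat z(k)\hat z(l)|,\qquad
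\sum_{1\le a\le b}|h(a+b)-h(a)-h(b)|\,|\hat z(a)\hat z(b)\hat z(a+b)|.
\]
In the first sum put $n=k-l$. For nonzero terms $|k|\le2|l||n|$, so
\[
|h(k)-h(l)|\le C|n|\tilde m(k)^2\le C|n|^{s+3/2}e^{r\langle n\rangle}\tilde m(k)\tilde m(l).
\]
In the second sum the symbol is at most $Ca\,\tilde m(a+b)^2\le Cae^{r\langle a\rangle}\tilde m(b)\tilde m(a+b)$. By Cauchy--Schwarz and \eqref{K}, the total contribution is at most $C_sK\sum(1+r\langle k\rangle)m^2|\hat z|^2$. The part containing $r\langle k\rangle$ is cancelled by the term coming from $r'=-C_sKr$. Gronwall's inequality finishes the proof.
\end{proof}

\subsection{Gevrey regularity in time}
For $\rho\ge0$ and a smooth function $v$ of time, with scalar or $L^2$ values, define
\[
\omega_m(\rho)=\frac{(\rho/d)^{dm}}{m!^d},\qquad [v]_\rho(t)=\sum_{m\ge0}\omega_m(\rho)\|\p_t^mv(t)\| .
\]
In particular $[v]_0=\|v\|$. We have
\begin{equation}\label{weights}
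\binom{a+b}{a}\omega_{a+b}=\binom{a+b}{a}^{1-d}\omega_a\omega_b,
\end{equation}
so $[\chi v]_\rho\le[\chi]_\rho[v]_\rho$ for scalar $\chi$. The exponential series and Stirling's formula give, for $X\ge0$,
\begin{equation}\label{stirling}
\sum_m\omega_m(\rho)X^{dm}\le e^{\rho X},\qquad \max_m\omega_m(\rho)X^{dm}\ge \frac{c\,e^{\rho X}}{(1+\rho X)^{d}} .
\end{equation}
In this subsection a subscript $m$ on a function denotes its $m$-th time derivative.

\begin{proposition}\label{jets}
There is $c_j>0$ with the following property. If $r>0$, if $\|v(0)\|_{2,r}$ is small enough, and if $\p_tv+\LL v+\BB(v)=0$ near $t=0$, then $[v]_{c_jr}(0)\le C\|v(0)\|_{2,r}$.
\end{proposition}

\begin{proof}
The norm $|f|_r=\sum e^{r|k|}|\hat f(k)|$ is submultiplicative, and $|v(0)|_r\le C\|v(0)\|_{2,r}$. Put
\[
\beta_m=m!^{-d}\sup_{0<\delta\le r}\delta^{dm}|v_m(0)|_{r-\delta}.
\]
We estimate $v_{m+1}=-\LL v_m-\frac12\p_x\sum_a\binom ma v_av_{m-a}$ at radius $r-\delta$ in terms of the norms at radius $r-m\delta/(m+1)$. The derivatives cost at most $C((m+1)/\delta)^d$, and $(1+1/m)^{dm}\le e^d$ for $m\ge1$. Hence
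\[
\beta_{m+1}\le C_1\Big(\beta_m+\sum_{a=0}^m\beta_a\beta_{m-a}\Big),\qquad C_1=C_1(j).
\]
The sums $S_M=\sum_{m\le M}(4C_1)^{-m}\beta_m$ therefore satisfy $S_{M+1}\le\beta_0+(S_M+S_M^2)/4$. If $\beta_0\le1/2$, induction gives $S_M\le2\beta_0$. Since $\|v_m(0)\|\le r^{-dm}m!^d\beta_m$, we may take $c_j=d(4C_1)^{-1/d}$.
\end{proof}

We now consider perturbations of a given trajectory $W$:
\begin{equation}\label{pert}
\p_tv+\LL v+\p_x(Wv)+\BB(v)=g .
\end{equation}
From $\|v\|_{L^\infty}^2\le C\|v\|\|v\|_1$ and $\|v\|_1^3\le\|v\|^2\|v\|_3$ we get
\begin{equation}\label{GN}
\|\BB(v)\|\le C\|v\|^{3/2}\|v\|_d^{1/2}.
\end{equation}

\begin{proposition}\label{tame}
Let $\rho>0$ and $\rho_0=0.41\rho$. Let $W$ be smooth on $[0,T]\times\T$, real and of mean zero, with $\sup_t\sum_m\omega_m(\rho)\|W_m\|_1<\infty$. There are $\delta_0,C>0$ with the following property. If $v(0)$ and $g$ are smooth, real and of mean zero, and
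\[
[v]_{\rho_0}(0)+\sup_{[0,T]}[g]_{\rho_0}\le\delta_0,
\]
then the solution of \eqref{pert} exists on $[0,T]$, satisfies $\|v\|_d\le1$, and
\[
[v]_{\rho'}(t)\le C\Big([v]_{\rho'}(0)+\sup_{[0,t]}[g]_{\rho'}\Big),\qquad \rho'\in\{\rho_0,\rho\}.
\]
\end{proposition}

\begin{proof}
For $m\ge1$,
\begin{gather}
\p_tv_m+\LL v_m+\p_x((W+v)v_m)=g_m-R_m,\label{vm}\\
R_m=\p_x\sum_{a=1}^m\binom maW_av_{m-a}+\frac12\p_x\sum_{a=1}^{m-1}\binom mav_av_{m-a}.\notag
\end{gather}
For $m=0$ the same equation holds with $R_0=0$ and $W+v/2$ in place of $W+v$. With $\omega_m=\omega_m(\rho')$, put
\[
E_M=\sum_{m\le M}\omega_m\|v_m\|,\qquad F_M=\sum_{m\le M}\frac{\omega_m\|v_m\|_1}{m+1},\qquad F_{-1}=0,\qquad G=[g]_{\rho'} .
\]
A superscript $0$ indicates $\rho'=\rho_0$. All constants below are independent of $M$.

\emph{Step 1: the remainders.} We claim that
\begin{equation}\label{R}
\sum_{m\le M}\omega_m\|R_m\|\le C(1+F^0_{M-1})F_{M-1}.
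\end{equation}
We use \eqref{weights} and $\|\p_x(f_1f_2)\|\le C\|f_1\|_1\|f_2\|_1$. For the terms $W_av_b$ it suffices to note that $\binom{a+b}a\ge b+1$ when $a\ge1$. For the terms $v_av_b$ we may assume $1\le a\le b$. The quotient $\binom{a+b}a/(b+1)$ is nondecreasing in $b$, so
\[
\binom{a+b}a\ge\frac{b+1}{a+1}\binom{2a}a\ge\frac{(b+1)4^a}{(a+1)(2a+1)} .
\]
Since $0.41^{-d}<4^{d-1}$ for $d\ge3$, it follows that
\[
\omega_a(\rho')\binom{a+b}a^{1-d}\le \frac{C\,\omega_a(\rho_0)}{(a+1)(b+1)}.
\]
Summation proves \eqref{R}.

\emph{Step 2: recovery of the space derivative.} Let $M\ge1$. Suppose that $E_M^0+G^0\le\delta_1$ at some time, with $\delta_1$ small. Solving \eqref{pert} for $\LL v$ and using interpolation and \eqref{GN}, we find $\|v\|_d\le C(\|v\|+\|v_1\|+\|g\|)\le1$. In the same way \eqref{vm} gives
\[
\|v_m\|_d\le C(\|v_m\|+\|v_{m+1}\|+\|g_m\|+\|R_m\|).
\]
For $\Lambda\ge1$ we also have
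\[
\frac{\|v_m\|_1}{m+1}\le\Lambda\|v_m\|+\frac{\Lambda^{1-d}}{(m+1)^{d}}\|v_m\|_d,\qquad \frac{\omega_m}{(m+1)^{d}}=\Big(\frac d{\rho'}\Big)^d\omega_{m+1}.
\]
Together with \eqref{R}, these yield
\[
F_n\le C_\Lambda(E_M+G)+C\Lambda^{1-d}(1+F^0_{n-1})F_{n-1},\qquad 0\le n<M.
\]
Fix $\Lambda$ with $C\Lambda^{1-d}\le1/4$, and require $2C_\Lambda\delta_1\le1$. Induction on $n$ gives $F_n^0\le1$ and $F_n\le2C_\Lambda(E_M+G)$ for all $n<M$.

\emph{Step 3: the energy estimate.} As long as $E_M^0+G^0\le\delta_1$, the $L^2$ estimate for \eqref{vm} reads $\frac{d}{dt}\|v_m\|\le C\|v_m\|+\|g_m\|+\|R_m\|$. By Steps 1 and 2, $E_M'\le C(E_M+G)$ for both values of $\rho'$. For small $\delta_0$, Gronwall's inequality with $\rho'=\rho_0$ keeps $E_M^0$ below $\delta_1/2$, while $G^0\le\delta_1/2$. So the assumption of Step 2 holds throughout the interval of existence, which is $[0,T]$ by Proposition~\ref{lwp}. We apply Gronwall's inequality for both $\rho'$ and let $M\to\infty$.
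\end{proof}

\section{Transport equation with two-dimensional control}\label{s3}
\subsection{A return trajectory obtained from M\"obius maps}
Let $\phi$ be smooth on $[\frac14,\frac12]$, equal to $0$ near $\frac14$ and to $2\pi$ near $\frac12$. Choose a smooth $\alpha:[0,\frac12]\to\mathbb C$ with $|\alpha|\le\frac12$ that vanishes near $0$ and equals $\frac12e^{i\phi}$ on $[\frac14,\frac12]$. Define $\vartheta$ by
\[
\vartheta(0)=0,\qquad \vartheta'=-\frac{2\operatorname{Im}(\alpha\bar\alpha')}{1-|\alpha|^2},
\]
and extend $\alpha$ and $\vartheta$ to $[0,1]$ evenly about $\frac12$. Define diffeomorphisms $\Phi_t$ of $\T$ and a field $w\in C_c^\infty((0,1);\HH_1)$ by
\[
e^{i\Phi_t(x)}=e^{i\vartheta}\frac{e^{ix}-\alpha}{1-\bar\alpha e^{ix}},\qquad
w(t,x)=\frac{2\operatorname{Im}(\bar\alpha'e^{i(x-\vartheta)})}{1-|\alpha|^2}.
\]
The function $Y=e^{i(\Phi_t-\vartheta)}$ satisfies
\[
(1-|\alpha|^2)\p_tY=-\alpha'+(\alpha\bar\alpha'-\bar\alpha\alpha')Y+\bar\alpha'Y^2.
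\]
Dividing by $iY$ shows that $\p_t\Phi_t=w(t,\Phi_t)$. Also $\Phi_0=\Phi_1=\mathrm{id}$.

\subsection{An explicit control}
\begin{proposition}\label{transport}
There is $r_*\in(0,1]$ with the following property. For every $N$ and $v^0,v^1\in\HH_N$ there is $g\in C_c^\infty((0,1);\HH_1)$, linear in $(v^0,v^1)$, such that the solution of
\[
\p_tv+\p_x(wv)=g,\qquad v(0)=v^0,
\]
satisfies $v(1)=v^1$ and $\|v\|_{n,r_*}+\|\p_tv\|_{n,r_*}\le C_{N,n}(\|v^0\|+\|v^1\|)$ for all $n$.
\end{proposition}

\begin{proof}
If $v^0=\p_xV^0$ and $g=\p_xG$, then $v=\p_xV$, where
\begin{equation}\label{char}
V(t,\Phi_t(x))=V^0(x)+\int_0^tG(t',\Phi_{t'}(x))\,dt'.
\end{equation}
Write $v^1-v^0=\p_x\operatorname{Re}\sum_{k=1}^Nb_ke^{ikx}$. Take $G=\operatorname{Re}(\beta e^{i(x-\vartheta)})$, where
\[
\beta=\frac{2\phi'}{3\pi}\sum_{k=1}^N2^{k-1}b_ke^{i(k-1)\phi}\ \text{ on }[\tfrac14,\tfrac12],\qquad\beta=0\ \text{ elsewhere}.
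\]
We have $Y=-\alpha+(1-|\alpha|^2)\sum_{k\ge1}\bar\alpha^{k-1}e^{ikx}$. By orthogonality in the variable $\phi$, the integral in \eqref{char} at $t=1$ equals $\operatorname{Re}\sum b_ke^{ikx}$ plus a constant. Thus $v(1)=v^1$.

The maps $\Phi_{t'}\circ\Phi_t^{-1}$ come from a compact family of automorphisms of the unit disc. So the functions $\exp(\pm i\Phi_{t'}\circ\Phi_t^{-1})$ are holomorphic and uniformly bounded in a strip $|\operatorname{Im}x|<2r_*$, which does not depend on $N$. The bounds follow from \eqref{char} and the equation.
\end{proof}

\section{Closeness of the nonlinear and linear solutions in small time}\label{s4}
\begin{proof}[Proof of Theorem~\ref{affine}]
Let $P_N$ be the orthogonal projection onto $\HH_N$. Take $v$ and $g$ from Proposition~\ref{transport}, with $v^0=P_Nu^0$ and $v^1=P_Nu^1$. Put
\[
w^\perp(t,x)=w(t,x+\pi/2),\qquad \zeta_\tau=\sqrt2\cos(t/\tau^2)\,w^\perp,\qquad w_\tau=w+\zeta_\tau .
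\]
Since $\BB(w)$ contains only the frequencies $\pm2$, we have $\BB(w^\perp)=-\BB(w)$. Hence
\[
\BB(w_\tau)=-\cos(2t/\tau^2)\BB(w)+\sqrt2\cos(t/\tau^2)\,\p_x(ww^\perp).
\]
An integration by parts in time shows that, for fixed $N$,
\[
h(t)=-\int_0^t\big(\tau^{-1}\BB(w_\tau)+\p_x(\zeta_\tau v)\big)\,dt'
\]
is $O(\tau)$ in every norm $\|\cdot\|_{n,r_*}$.

We choose the $\HH_1$-valued control
\begin{equation}\label{control}
\eta(\tau t)=\tau^{-1}g(t)+\big(\tau^{-2}\p_tw_\tau(t)-\tau^{-1}\p_xw_\tau(t)\big),\qquad 0\le t\le1,
\end{equation}
and write $u(\tau t)=\tau^{-1}w_\tau+v+h+z$. For every $j$ we have $\LL=-\p_x$ on $\HH_1$. Substitution in \eqref{eq} shows that $z$ solves the equation of Proposition~\ref{energy} with
\[
z(0)=u^0-P_Nu^0,\qquad f=w_\tau+\tau(v+h),\qquad F=-\tau\LL(v+h)-\tau\BB(v+h)-\p_x(w_\tau h).
\]
Moreover,
\[
\|h\|_{s,r_*}+\tau\|v+h\|_{s+3,r_*}+\|F\|_{s,r_*}\le C(N,j,s)\,\tau\,(1+\|u^0\|+\|u^1\|)^2 .
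\]
By a diagonal choice, fix $N=N(\tau)\to\infty$ so slowly that $C(N(\tau),j,s)\tau\to0$ for all $j$ and $s$. The first term of \eqref{control} defines $\mathcal C_\tau$, and the bracket defines $\kappa_\tau$.

Let $K=2+\sup_{\tau,t}\|w_\tau\|_{s+3,r_*}$ and $\lambda=e^{-C_sK}$. We use Proposition~\ref{energy} with $r_0=r$. For small $\tau$, condition \eqref{K} holds as long as $\|z(t)\|_{s,r(t)}\le1$, and during that time
\[
\|z(t)\|_{s,r(t)}\le\lambda^{-1}\Big(\|u^0-P_Nu^0\|_{s,r}+\sup_t\|F\|_{s,r_*}\Big).
\]
The right side tends to zero uniformly on compact sets of data. By continuity and Proposition~\ref{lwp}, the solution exists and obeys this bound up to $t=1$. Finally,
\[
u(\tau)-u^1=(P_Nu^1-u^1)+h(1)+z(1)\to0\quad\text{in }H_0^{s,\lambda r},
\]
with the same uniformity.
\end{proof}

\section{A linear test along a trajectory with poles}\label{s5}
\subsection{Construction of the return trajectory}
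For $0\le q<1$ put
\[
U_q(x)=\gamma_*\sum_{m\ne0}|m|^{2j-1}q^{|m|}e^{imx},\qquad \gamma_*=\frac{2(4j-1)!}{(2j-1)!^2}.
\]

\begin{proposition}\label{poles}
There are real-analytic maps $p,\tilde p:[0,1)\to\HH_{2j}$, with $p(0)=0$ and $p(q)\ne0$ for $q$ close to $1$, such that for every smooth $q:[0,T]\to[0,1)$ the function
\[
W=U_q+p(q)+q'\,\tilde p(q)
\]
satisfies $\xi:=\p_tW+\LL W+\BB(W)\in\HH_{4j}$ at all times.
\end{proposition}

\begin{proof}
The series $\sum_{m\ge1}m^{2j-1}e^{imy}$, $\operatorname{Im}y>0$, continues to the even meromorphic function
\[
S(y)=\tfrac i2(-i\p_y)^{2j-1}\cot(y/2).
\]
Its principal part at $0$ is $(-1)^j(2j-1)!\,y^{-2j}$. For $q=e^{-\sigma}$ we have $U_q=\gamma_*(S(x-i\sigma)+S(x+i\sigma))$. So $U_q$ is a rational function of $Z=e^{ix}$, bounded at $0$ and $\infty$, with poles only at $q$ and $1/q$. With $\gamma=2(-1)^j(4j-1)!/(2j-1)!$,
\[
U_q(i\sigma+y)=\gamma y^{-2j}+V_q(y),\qquad V_q(y)=\big(\gamma_*S(y)-\gamma y^{-2j}\big)+\gamma_*\sum_{m\ge1}m^{2j-1}q^{2m}e^{imy}.
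\]
The Taylor coefficients of $V_q$ at $y=0$ are analytic in $q\in[0,1)$.

\emph{Step 1: interpolation.} For $c\in\mathbb C^{2j}$, the real trigonometric polynomial
\begin{equation}\label{poly}
\sum_{n=1}^{2j}q^n(c_ne^{-inx}+\bar c_ne^{inx})
\end{equation}
takes the value $\sum_n(c_ne^{-iny}+q^{2n}\bar c_ne^{iny})$ at $x=i\sigma+y$. Let $J_qc\in\mathbb C^{2j}$ consist of the first $2j$ Taylor coefficients in $y$ of this last sum. The real-linear map $J_q$ is polynomial in $q$, and $J_0$ is invertible by the Vandermonde determinant.

Suppose that $q>0$ and $J_qc=0$. Then \eqref{poly} has a zero of order $2j$ at $Z=q$, and by reflection another at $Z=1/q$. It is therefore a constant multiple of
\begin{equation}\label{D}
D(Z)=(1-qZ)^{2j}(1-q/Z)^{2j}.
\end{equation}
But $D>0$ on the unit circle, and \eqref{poly} has mean zero. So $c=0$, and $J_q$ is invertible for all $q\in[0,1)$.

At times when $q>0$, we can thus add to $U_q$ a unique polynomial \eqref{poly} so that the sum $W$ satisfies
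\begin{equation}\label{laurent}
W(t,i\sigma(t)+y)=\gamma y^{-2j}+i\sigma'(t)+O(y^{2j}).
\end{equation}
Since $\sigma'=-q'/q$, the coefficients have the form $c=c^0(q)+(q'/q)c^1(q)$, with $c^0,c^1$ analytic on $[0,1)$. The factors $q^n$, $n\ge1$, in \eqref{poly} remove the singularity at $q=0$. This defines $p$ and $\tilde p$, with $p(0)=0$. The value of $p(q)$ at $x=i\sigma$ is $-V_q(0)$, which tends to $-\infty$ as $q\to1$. Hence $p(q)\ne0$ for $q$ close to $1$.

\emph{Step 2: the force.} Suppose that $q(t)>0$. The choice of $\gamma$ gives $\LL(\gamma y^{-2j})+\BB(\gamma y^{-2j})=0$. By \eqref{laurent}, the only other singular terms of $\xi$ at $y=0$ are $-i\sigma'\p_y(\gamma y^{-2j})$, from $\p_tW$, and $i\sigma'\p_y(\gamma y^{-2j})$, from $\BB(W)$. They cancel.

So the rational function $\xi$ has no pole at $Z=q$. Being real on the unit circle, it has none at $1/q$. Its poles at $0$ and $\infty$ have order at most $4j$, and its mean is zero. Hence $\xi\in\HH_{4j}$. In the interior of $\{t:q(t)=0\}$ we have $\xi=0$, and the remaining times follow by continuity.
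\end{proof}

\subsection{Spectrum and observability}
For the rest of this section fix a constant $q=e^{-\sigma}\in(0,1)$ with $p=p(q)\ne0$, and let $W=U_q+p$. Constants may depend on $q$. On the complexification of $L^2_0$ consider
\[
Av=-\LL v-\p_x(Wv),
\]
whose domain consists of the mean-zero $H^d$ functions. By the $L^2$ energy estimate, $A$ generates a group with $\|e^{tA}\|\le e^{C|t|}$.

Choose $C_0$ with $\|\p_x(Wv)\|\le\frac12C_0\|v\|_1$. Outside the discs $\Delta_k=\{|\mu-ik^d|<C_0|k|\}$, $k\ne0$, a Neumann series gives
\begin{equation}\label{res}
\|(\mu-A)^{-1}\|\le\frac2{\min_{k\ne0}|\mu-ik^d|}.
\end{equation}
The same holds with $W$ replaced by $\varepsilon W$, $0\le\varepsilon\le1$. For large $k_0$, the circles $|\mu|=(n+\frac12)^d$, $n\ge k_0$, avoid all the closed discs. By continuity of the Riesz projections in $\varepsilon$, we obtain the following.
\begin{itemize}
\item For $|k|>k_0$, the disc $\Delta_k$ contains exactly one eigenvalue $\mu_k$. It is simple, its Riesz projection satisfies $\|\Pi_k\|\le2$, and $\big||\mu_k|^{1/d}-|k|\big|\le\frac12$.
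\item The other eigenvalues have a total projection $\Pi_0$ of rank $2k_0$. We list them, with multiplicity, as $\mu_l$, $0<|l|\le k_0$.
\end{itemize}
All eigenvalues satisfy $|\operatorname{Re}\mu_k|\le C$. Since $|k^d-l^d|\ge c|k-l|(|k|+|l|)^{d-1}$, for $k_0$ large we also have
\begin{equation}\label{gap}
|\mu_k-\mu_l|\ge c|k-l|^d\qquad(|k|>k_0,\ l\ne0).
\end{equation}

Put $\Pi_{\le N}=\Pi_0+\sum_{k_0<|k|\le N}\Pi_k$ and $\Pi_{>N}=I-\Pi_{\le N}$. These operators preserve real functions and have norm at most $CN$. For $y$ in the domain of $A$ we have $\Pi_{\le N}y\to y$. To see this, integrate $(\mu-A)^{-1}y=\mu^{-1}y+\mu^{-1}(\mu-A)^{-1}Ay$ over the circles above and use \eqref{res}.

Let $P$ be the orthogonal projection onto the frequencies $0<|n|\le4j$.

\begin{proposition}\label{obs}
Every eigenfunction $\varphi$ of $A^*$ satisfies $P\varphi\ne0$. If $A^*\varphi=\bar\mu_k\varphi$ with $|k|>k_0$, then
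\[
\|P\varphi\|\ge c|k|^{-d}e^{-2\sigma|k|}\|\varphi\|.
\]
\end{proposition}

\begin{proof}
In this proof subscripts on functions denote Fourier coefficients. Let $A^*\varphi=\nu\varphi$, $\psi=\p_x\varphi$ and $\delta=\max_{|n|\le4j}|\psi_n|$. Then $\psi_0=0$ and
\begin{equation}\label{eig}
(\nu+in^d)\psi_n=in\,(W\psi)_n .
\end{equation}
Introduce two polynomials in $n$, of degree less than $2j$:
\[
X_+(n)=\sum_{m>0}(m-n)^{2j-1}q^m\psi_m,\qquad X_-(n)=\sum_{m<0}(n-m)^{2j-1}q^{-m}\psi_m .
\]
Splitting the convolution at $m=n$ and at $m=0$, we get
\begin{equation}\label{conv}
\gamma_*^{-1}(U_q\psi)_n=q^{-n}X_+(n)+q^nX_-(n)+{\sum_m}'\,|n-m|^{2j-1}(q^{m-n}+q^{n-m})\psi_m,
\end{equation}
where $\sum'$ runs over the integers strictly between $0$ and $n$.

\emph{Step 1: the low modes determine $X_\pm$.} Let $0<|n|\le2j$. Then $|(p\psi)_n|\le C\delta$, because $p\in\HH_{2j}$. By \eqref{eig} and \eqref{conv}, the sequence $X(n)=q^{-n}X_+(n)+q^nX_-(n)$ satisfies $|X(n)|\le C(1+|\nu|)\delta$ at these $4j$ points.

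The linear map from pairs of polynomials of degree less than $2j$ to these $4j$ values is injective. Indeed, $X$ satisfies the recurrence $\sum_{|l|\le2j}D_lX(n+l)=0$, where $D_l$ are the coefficients of \eqref{D}. Here $D_0>0$ and $D_{\pm2j}\ne0$. If the $4j$ values vanish, the recurrence gives first $X(0)=0$ and then $X\equiv0$, so $X_\pm=0$. Consequently all coefficients of $X_\pm$ are bounded by
\[
\delta':=C(1+|\nu|)\delta .
\]

\emph{Step 2: unique continuation.} Suppose that $\delta=0$, so that $X_\pm=0$. Let $\ell\in[1,2j]$ be the degree of $p$. Suppose that there is a least positive $m_0$ with $\psi_{m_0}\ne0$; then $m_0>4j$. At $n=m_0-\ell$, formula \eqref{conv} gives $(U_q\psi)_n=0$, and \eqref{eig} reduces to $p_{-\ell}\psi_{m_0}=0$. This is a contradiction. Negative indices are treated in the same way, so $\varphi=0$. This proves the first assertion.

\emph{Step 3: high frequencies.} By Step 2 and complex conjugation, it is enough to treat $\nu=\bar\mu_k$ with $k$ large and positive. For $n\ne k$ we have $|\nu+in^d|\ge c(k+|n|)^{2j}\ge ck|n|$. Thus
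\begin{equation}\label{small}
|\psi_n|\le\frac Ck\,|(W\psi)_n|,\qquad n\ne k.
\end{equation}
Since $\sum|W_m|<\infty$, the maximum of $|\psi_n|$ is attained at $n=k$. Normalize $\psi_k=1$. Then $|\psi_n|\le C/k$ for $n\ne k$, and $\|\varphi\|\le C$.

Put $\Sigma=\max_{0<n<k}q^{2(n-k)}|\psi_n|$, and let $0<n<k$. The sequence $n^{2j-1}q^n$ is bounded, so \eqref{conv} gives
\[
q^{2(n-k)}|(U_q\psi)_n|\le C\delta'q^{-2k}+C\Sigma\sum_{l\ge1}l^{2j-1}(q^{l}+q^{3l}).
\]
Next, $(p\psi)_n$ involves only the $\psi_m$ with $|m-n|\le2j$. Separating the cases $m\le0$, $0<m<k$ and $m\ge k$, we get
\[
q^{2(n-k)}|(p\psi)_n|\le C(\delta q^{-2k}+\Sigma+1).
\]
We insert both bounds in \eqref{small} and absorb $\Sigma$. For large $k$ this gives $\Sigma\le Ck^{-1}(1+\delta'q^{-2k})$.

The coefficient of $n^{2j-1}$ in $X_+$ is $-\sum_{m>0}q^m\psi_m$. By Step 1,
\[
\delta'q^{-k}\ge\Big|\sum_{m>0}q^{m-k}\psi_m\Big|
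\ge1-\Sigma\sum_{0<m<k}q^{k-m}-\frac Ck\sum_{m>k}q^{m-k}
\ge1-\frac Ck\big(1+\delta'q^{-2k}\big).
\]
Hence $\delta'\ge cq^{2k}$ for large $k$. Since $\delta'\le Ck^d\|P\varphi\|$, the proof is complete.
\end{proof}

\subsection{Existence of finite-dimensional control}
\begin{proposition}\label{moment}
Fix $\rho>0$. For all sufficiently large real $N$, with $\theta=N^{-1/2}$, the following hold.
\begin{itemize}
\item[(i)] For every $y\in L^2_0$ there is $g\in C_c^\infty((0,\theta);\HH_{4j})$ with
\[
\int_0^\theta e^{-tA}g\,dt=-\Pi_{\le N}y,\qquad \sup_t[g]_{\rho'}\le e^{(\rho'+3\sigma)N}\|y\|\quad(0\le\rho'\le\rho).
\]
\item[(ii)] Every smooth mean-zero solution of $\p_tv=Av+f$ on $[0,\theta]$ satisfies
\[
\|\Pi_{>N}v(\theta)\|\le e^{\sigma N}\Big(e^{-\rho N}\sup_t[v]_\rho+\sup_t\|f\|\Big).
\]
\end{itemize}
\end{proposition}

\begin{proof}
Fix $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$, $\int\chi=1$ and $|\chi^{(m)}|\le C^{m+1}m!^2$. Put $\chi_\theta(t)=\theta^{-1}\chi(t/\theta)$. Let $Q$ be an entire function with
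\begin{equation}\label{order}
|Q(\mu)|\le Ce^{C|\mu|^{1/d}}.
\end{equation}
By Cauchy's estimates, its Taylor coefficients are at most $C^{m+1}m!^{-d}$. Since $(m+n)!\le2^{m+n}m!\,n!$ and $d\ge3$, the series $Q(\p_t)\chi_\theta$ converges in $C_c^\infty(0,\theta)$, and
\begin{equation}\label{bump}
[Q(\p_t)\chi_\theta]_\rho\le\sum_{m,n\ge0}\frac{(C/\theta)^{m+n+1}}{(m!\,n!)^{d-2}}\le Ce^{C/\theta}.
\end{equation}

(i) \emph{The simple eigenvalues.} For $k_0<|k|\le N$ put
\[
Q_k(\mu)=\prod_{l\ne0,k}\Big(1+\frac{\mu}{\mu_k-\mu_l}\Big).
\]
By \eqref{gap}, $|Q_k(\mu)|\le\prod_{n\ge1}(1+C|\mu|n^{-d})^2$. So \eqref{order} holds uniformly in $k$. Let $\varphi_k$ be a unit eigenfunction of $A^*$ for $\bar\mu_k$, and set
\[
b_k=\frac{\langle y,\varphi_k\rangle}{\|P\varphi_k\|^2}P\varphi_k,\qquad g^k=e^{\mu_kt}\,\big(Q_k(\p_t)\chi_\theta\big)\,b_k .
\]
Then $\Pi_kb_k=\Pi_ky$. The function $Q_k(\,\cdot-\mu_k)$ equals $1$ at $\mu_k$ and vanishes at all other eigenvalues, counted with multiplicity. Integration by parts on each spectral subspace therefore gives
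\[
\int_0^\theta e^{-tA}g^k\,dt=\Pi_ky.
\]
By Proposition~\ref{obs}, \eqref{stirling} and \eqref{bump},
\[
[g^k]_{\rho'}\le CN^de^{C/\theta}e^{(\rho'+2\sigma)N}\|y\|.
\]

\emph{The finite block.} Let $A_0$ be the restriction of $A$ to the range of $\Pi_0$. The vectors $A_0^n\Pi_0b$, with $0\le n<2k_0$ and $b$ in the range of $P$, span this space. Otherwise their annihilator in the range of $\Pi_0^*$ would be nonzero and $A^*$-invariant. It would then contain an eigenfunction with $P\varphi=0$, contrary to Proposition~\ref{obs}.

The function $Q_0(\mu)=\prod_{|l|>k_0}(1-\mu/\mu_l)$ satisfies \eqref{order}, and so does $\mu^nQ_0(\mu)$ for $n<2k_0$. The matrix $Q_0(A_0)$ is invertible, and $M_\theta=\int\chi_\theta e^{-tA_0}dt\to I$ as $\theta\to0$. We can thus find $b^{(n)}$ in the range of $P$, with $\|b^{(n)}\|\le C\|y\|$, such that
\[
M_\theta\,Q_0(A_0)\sum_{n<2k_0}A_0^n\Pi_0b^{(n)}=\Pi_0y .
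\]
Then $g^0=\sum_n(\p_t^nQ_0(\p_t)\chi_\theta)\,b^{(n)}$ satisfies $\int e^{-tA}g^0dt=\Pi_0y$ and $[g^0]_\rho\le Ce^{C/\theta}\|y\|$.

We take $g=-\operatorname{Re}\big(g^0+\sum_{k_0<|k|\le N}g^k\big)$. The required bound holds because $CN^{d+1}e^{C\sqrt N}\le e^{\sigma N}$ for large $N$.

(ii) Put $\tilde y=\int_0^\theta e^{(\theta-t)A}\chi_\theta v\,dt$. Duhamel's formula gives $\|v(\theta)-\tilde y\|\le C\sup\|f\|$. For $|k|>N$ and any $m$, integration by parts gives
\[
\Pi_k\tilde y=\mu_k^{-m}\int_0^\theta e^{\mu_k(\theta-t)}\Pi_k\p_t^m(\chi_\theta v)\,dt .
\]
We choose $m$ as in the second inequality of \eqref{stirling} and use \eqref{bump} with $Q=1$. This yields
\[
\|\Pi_k\tilde y\|\le C|k|^de^{-\rho|k|}e^{C/\theta}\sup_t[v]_\rho.
\]
Summing over $|k|>N$ and using $\|\Pi_{>N}\|\le CN$ proves (ii).
\end{proof}

\section{Proof of the main result}\label{s6}
\begin{proposition}\label{local}
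For all $r,T>0$ there is $\delta>0$ with the following property. If $u^0\in H_0^{2,r}$ and $\|u^0\|_{2,r}\le\delta$, then some $\eta\in C_c^\infty((0,T);\HH_{4j})$ steers \eqref{eq} from $u^0$ to $u(T)=0$.
\end{proposition}

\begin{proof}
\emph{Step 1: choice of the trajectory.} Let $\rho=c_jr$, with $c_j$ from Proposition~\ref{jets}, and let $\rho_0=0.41\rho$. Fix $0<\sigma\le\rho/3000$ with $p(e^{-\sigma})\ne0$. Choose $q:[0,T]\to[0,e^{-\sigma}]$ of Gevrey class $2$, compactly supported in $(0,T)$ and equal to $e^{-\sigma}$ on $[T/3,2T/3]$.

Let $W$ and $\xi$ be given by Proposition~\ref{poles}. Both vanish near $t=0$ and $t=T$. As an element of $H^1_0$, $W$ is an analytic function of $(q,q')$, so $\|\p_t^mW\|_1\le C^{m+1}m!^2$. Since $d>2$, Proposition~\ref{tame} applies to $W$.

We look for $\eta=\xi+g$ and $u=W+v$, where $v$ solves \eqref{pert} with $v(0)=u^0$. Put
\[
N_n=(5/4)^nN_0,\qquad\theta_n=N_n^{-1/2},\qquad t_0=T/3,\qquad t_{n+1}=t_n+2\theta_n .
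\]
The number $N_0$ will be large, and the constants $C$ below depend neither on $N_0$ nor on $n$. In particular, we assume that $t_\infty=\lim t_n<2T/3$, that Proposition~\ref{moment} applies for $N\ge N_0$, and that $e^{-0.008\rho N_0}\le\delta_0/2$.

We take $g=0$ on $[0,t_0]$. Once $N_0$ is fixed, Propositions~\ref{jets} and~\ref{tame} allow us to choose $\delta$ so small that
\[
[v]_\rho(0)\le\delta_0/2,\qquad \|v(t_0)\|\le e^{-0.42\rho N_0}.
\]

\emph{Step 2: the iteration.} We construct $g^{(n)}\in C_c^\infty((t_n+\theta_n,t_{n+1});\HH_{4j})$ inductively, so that
\begin{align}
\|v(t_n)\|&\le e^{-0.42\rho N_n},\label{ind1}\\
\sup_t[g^{(n)}]_{\rho'}&\le e^{(\rho'-0.418\rho)N_n}\qquad(0\le\rho'\le\rho).\label{ind2}
\end{align}
Assume \eqref{ind1} for $n$ and \eqref{ind2} for all smaller indices. Write $N=N_n$.

The controls have disjoint supports. By \eqref{ind2} with $\rho'=\rho_0$, their sum satisfies the smallness condition of Proposition~\ref{tame}. So $\|v\|_d\le1$. Since $N_{n-1}=0.8N$, the same proposition and \eqref{ind2} with $\rho'=\rho$ give
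\[
[v]_\rho\le Ce^{0.582\cdot0.8\,\rho N}=Ce^{0.4656\rho N}\quad\text{on }[t_n,t_n+\theta_n].
\]
The $L^2$ estimate for \eqref{pert} is $\frac d{dt}\|v\|\le C\|v\|+\|g\|$. On $[t_n,t_n+\theta_n]$ we have $g=0$, so $\|v\|\le Ce^{-0.42\rho N}$ there. By \eqref{GN}, $\|\BB(v)\|\le Ce^{-0.63\rho N}$ on this interval. Let $y=v(t_n+\theta_n)$. Proposition~\ref{moment}(ii) gives
\begin{equation}\label{tail}
\|\Pi_{>N}y\|\le Ce^{\sigma N}\big(e^{-0.5344\rho N}+e^{-0.63\rho N}\big)\le Ce^{-0.53\rho N}.
\end{equation}

Let $g^{(n)}$ be the control of Proposition~\ref{moment}(i) for $y$, translated in time. Since $3\sigma\le0.001\rho$, we have $[g^{(n)}]_{\rho'}\le Ce^{(\rho'-0.419\rho)N}$. This implies \eqref{ind2} for large $N_0$.

Proposition~\ref{tame} therefore still applies after $g^{(n)}$ is added. On $[t_n+\theta_n,t_{n+1}]$, the $L^2$ estimate, \eqref{ind2} with $\rho'=0$, and \eqref{GN} give
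\[
\|v\|\le Ce^{-0.418\rho N},\qquad\|\BB(v)\|\le Ce^{-0.627\rho N}.
\]
By Duhamel's formula and the choice of $g^{(n)}$,
\[
v(t_{n+1})=e^{\theta_nA}\Pi_{>N}y-\int_{t_n+\theta_n}^{t_{n+1}}e^{(t_{n+1}-t)A}\BB(v)\,dt .
\]
With \eqref{tail} we obtain, for large $N_0$,
\[
\|v(t_{n+1})\|\le Ce^{-0.53\rho N}\le e^{-0.525\rho N}=e^{-0.42\rho N_{n+1}}.
\]
This closes the induction.

\emph{Step 3: the limit.} Let $g=\sum_ng^{(n)}$. By \eqref{ind2} with $\rho'=\rho_0$, every time derivative of $g$ tends to zero as $t\uparrow t_\infty$. Hence $g\in C_c^\infty((0,T);\HH_{4j})$, and Proposition~\ref{tame} gives a smooth solution $v$ on $[0,T]$. By \eqref{ind1}, $v(t_\infty)=0$. By uniqueness, $v=0$ on $[t_\infty,T]$. Thus $u(T)=W(T)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(i) Choose $r\in(0,r_*]$ with $u^0\in H_0^{2,r}$, and let $\lambda$ be given by Theorem~\ref{affine} for $s=2$. Let $\delta$ be given by Proposition~\ref{local} for the radius $\lambda r$ and the time $T/4$. Theorem~\ref{affine} with target $0$ provides a time $\tau<T/4$ and a control for which $\|u(\tau)\|_{2,\lambda r}\le\delta$. Proposition~\ref{local} then brings the state to zero at time $\tau+T/4$. We leave it at rest until $T/2$.

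In the same way we find a controlled pair $(\tilde u,\tilde\eta)$ on $[0,T/2]$ with $\tilde u(0,x)=u^1(-x)$ and $\tilde u(T/2)=0$. On $[T/2,T]$ set
\[
u(t,x)=\tilde u(T-t,-x),\qquad \eta(t,x)=-\tilde\eta(T-t,-x).
\]
Since $d$ is odd, this pair solves the equation, and $u(T)=u^1$. Each piece of the control is smooth and compactly supported in its own interval, so $\eta\in C_c^\infty((0,T);\HH_{4j})$.

(ii) By Proposition~\ref{lwp}, $u$ is smooth in $x$. From $e^X\le1+Xe^X$ we get
\[
\sum_k|k|e^{r|k|}|\hat u(k)|\le C_2(\|u\|_2+r\|u\|_{3,r}).
\]
Apply Proposition~\ref{energy} with $s=3$, $\tau=1$, $f=0$ and $K=C_2(1+\sup_t\|u\|_2)$. Fix $r_1\in(0,1]$ with $u^0\in H_0^{3,r_1}$, and let $0<r_0\le r_1$. As long as $r(t)\|u(t)\|_{3,r(t)}\le1$, we have
\[
\|u(t)\|_{3,r(t)}\le M_1:=e^{C_3KT}\Big(\|u^0\|_{3,r_1}+\int_0^T\|\eta\|_{3,r_1}\,dt\Big).
\]
The number $M_1$ is finite and does not depend on $r_0$. Choose $r_0$ with $r_0M_1<1$. By continuity the bound holds on $[0,T]$, so $u(T)\in\OO$.
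\end{proof}

\begin{remark}
For $c\in\mathbb R$, the change $u(t,x)\mapsto c+u(t,x-ct)$ preserves the equation and translates the force, and each $\HH_n$ is invariant under translations. So Theorem~\ref{main}(i) holds for any two real-analytic states with the same mean.
\end{remark}

\begin{thebibliography}{MRRR18}
\bibitem[AM25]{AM} S.~Ahamed and D.~Mondal. Global controllability of the Kawahara equation at any time. \emph{Nonlinear Anal. Real World Appl.} 85 (2025), 104374.
\bibitem[AMM77]{AMM} H.~Airault, H.~P. McKean and J.~Moser. Rational and elliptic solutions of the Korteweg--de Vries equation and a related many-body problem. \emph{Comm. Pure Appl. Math.} 30 (1977), 95--148.
\bibitem[AS05]{AS} A.~Agrachev and A.~Sarychev. Navier--Stokes equations: controllability by means of low modes forcing. \emph{J. Math. Fluid Mech.} 7 (2005), 108--152.
\bibitem[BL10]{BL} K.~Beauchard and C.~Laurent. Local controllability of 1D linear and nonlinear Schr\"odinger equations with bilinear control. \emph{J. Math. Pures Appl.} 94 (2010), 520--554.
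\bibitem[Cha09]{Cha} M.~Chapouly. Global controllability of a nonlinear Korteweg--de Vries equation. \emph{Commun. Contemp. Math.} 11 (2009), 495--521.
\bibitem[Che23]{Che} M.~Chen. Global approximate controllability of the Korteweg--de Vries equation by a finite-dimensional force. \emph{Appl. Math. Optim.} 87 (2023), Paper 12.
\bibitem[CKV22]{CKV} R.~Capistrano-Filho, C.~Kwak and F.~Vielma Leal. On the control issues for higher-order nonlinear dispersive equations on the circle. \emph{Nonlinear Anal. Real World Appl.} 68 (2022), 103695.
\bibitem[Cor07]{Cor} J.-M. Coron. \emph{Control and Nonlinearity}. American Mathematical Society, 2007.
\bibitem[FR71]{FR} H.~O. Fattorini and D.~L. Russell. Exact controllability theorems for linear parabolic equations in one space dimension. \emph{Arch. Rational Mech. Anal.} 43 (1971), 272--292.
\bibitem[Kat75]{Kat} T.~Kato. Quasi-linear equations of evolution, with applications to partial differential equations. \emph{Lecture Notes in Math.} 448, Springer, 1975, 25--70.
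\bibitem[KM86]{KM} T.~Kato and K.~Masuda. Nonlinear evolution equations and analyticity I. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 3 (1986), 455--467.
\bibitem[LO97]{LO} C.~D. Levermore and M.~Oliver. Analyticity of solutions for a generalized Euler equation. \emph{J. Differential Equations} 133 (1997), 321--339.
\bibitem[LR95]{LR} G.~Lebeau and L.~Robbiano. Contr\^ole exact de l'\'equation de la chaleur. \emph{Comm. Partial Differential Equations} 20 (1995), 335--356.
\bibitem[LRR25]{LRR} C.~Laurent, I.~Rivas and L.~Rosier. Exact controllability of anisotropic 1D partial differential equations in spaces of analytic functions. arXiv:2502.03800.
\bibitem[LRZ10]{LRZ} C.~Laurent, L.~Rosier and B.-Y. Zhang. Control and stabilization of the Korteweg--de Vries equation on a periodic domain. \emph{Comm. Partial Differential Equations} 35 (2010), 707--744.
\bibitem[Mon25]{Mon} D.~Mondal. A linear test approach to global controllability of third- and fifth-order nonlinear dispersive equations. arXiv:2504.17580.
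\bibitem[MRRR18]{MRRR} P.~Martin, I.~Rivas, L.~Rosier and P.~Rouchon. Exact controllability of a linear Korteweg--de Vries equation by the flatness approach. arXiv:1804.06209.
\bibitem[Ner21]{Ner21} V.~Nersesyan. A proof of approximate controllability of the 3D Navier--Stokes system via a linear test. \emph{SIAM J. Control Optim.} 59 (2021), 2411--2427.
\bibitem[Ner26]{Ner26} V.~Nersesyan. Small-time global exact controllability of nonlinear Schr\"odinger equations on the circle with bilinear controls. arXiv:2611.29575.
\bibitem[RZ96]{RZ} D.~L. Russell and B.-Y. Zhang. Exact controllability and stabilizability of the Korteweg--de Vries equation. \emph{Trans. Amer. Math. Soc.} 348 (1996), 3643--3672.
\bibitem[Sau79]{Sau} J.-C. Saut. Sur quelques g\'en\'eralisations de l'\'equation de Korteweg--de Vries. \emph{J. Math. Pures Appl.} 58 (1979), 21--61.
\bibitem[Shi08]{Shi} A.~Shirikyan. Euler equations are not exactly controllable by a finite-dimensional external force. \emph{Phys. D} 237 (2008), 1317--1323.
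\bibitem[Zha26]{Zha} J.-C. Zhao. The Benjamin--Ono equation with 2D control input: approximate controllability and its application. arXiv:2604.24130.
\bibitem[ZZ15]{ZZ} X.~Zhao and B.-Y. Zhang. Global controllability and stabilizability of Kawahara equation on a periodic domain. \emph{Math. Control Relat. Fields} 5 (2015), 335--358.
\end{thebibliography}
\end{document}
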